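# Regression via Gagliardo Eigenmaps: Minimax Optimality at Every Design and the Critical Exponent 3

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Sobolev seminorm is a double integral against the kernel $\|x-y\|^{-p}$, $p=d+2s$, so it makes sense for every design distribution. We ask whether a single regression estimator can be minimax optimal over its balls at every design. The answer is yes if and only if $p<3$. For $p<3$, Principal Component Regression on the complete graph with weights $(\text{distance})^{-p}$ is within a constant factor of the best estimator that knows the design. This holds for every atomless design on every separable metric space, every radius and every sample size, with a constant depending only on $p$. For $p\ge3$, every estimator loses a power of the sample size $n$ at some design, already in the plane. In every dimension, we also determine the cost of an irregular domain. The worst-case in-sample rate is $n^{-\frac{s}{s+d}}$, and the classical rate $n^{-\frac{2s}{2s+d}}$ persists exactly up to boundary dimension $\frac{d(d+2s)}{d+4s}$.

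## 1 Introduction

Regression via Laplacian eigenmaps projects the responses onto the low-frequency eigenvectors of a graph built from the covariates. Its appeal is that the graph adjusts to an unknown design. Its optimality theory, however, assumes a regular design, typically a density bounded above and below on a Lipschitz domain or a smooth manifold.

Shi et al. (2024) studied this approach for nonsmooth functions in the fractional Sobolev space $H^s$, $0<s<1$. Their algorithm, PCR-FLE, uses the power $L_{n,\epsilon}^s$ of an $\epsilon$-graph Laplacian. This matrix has the same eigenvectors as $L_{n,\epsilon}$, so the basis does not use the feature that distinguishes their function class. Unlike a gradient penalty, the fractional (Gagliardo) seminorm compares function values across gaps and at all distances, and it needs no regularity of the domain. This suggests a question: *if the graph is built from the Gagliardo kernel itself, is eigenmap regression optimal at every design?*

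Specifically, we observe $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$. The $X_i$ are i.i.d. from a distribution $G$ on a metric space $(\mathcal X,\rho)$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$, independent of the $X_i$. We study Principal Component Regression with Gagliardo Eigenmaps (PCR-GE), which uses the weights $\rho(X_i,X_j)^{-p}$ and has no bandwidth. Our contributions are as follows.

- In Theorem 3.1, we bound the in-sample risk of PCR-GE by an explicit covering functional of $G$, for all $p>0$ and all atomless $G$.
- In Theorem 3.3, we prove a matching lower bound at each fixed $G$ when $p<3$. In Theorem 3.4, we show that no estimator has such a guarantee when $p\ge3$. For $H^s$ on subsets of $\mathbb R^d$, the positive range is $d=1$, or $d=2$ with $s<1/2$. It thus covers signals with jumps and images with edges.
- In Theorem 3.7, we find the minimax rates over irregular domains for all $d$ and all $s\in(0,1)$, and show that PCR-GE attains them.

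Section 4 shows that spectral filters of the unweighted $\epsilon$-graph can lose a power of $n$ even when $d=1$, however they are tuned.

### 1.1 Literature review

Laplacian eigenmaps are due to Belkin and Niyogi (2003). Green et al. (2021) proved minimax rates for the associated regression estimator over Sobolev spaces of integer order, and we use their bias–variance decomposition. Shi et al. (2023) treated weighted Laplacians and adaptation, and Shi et al. (2024) treated fractional orders. These results require regular designs. Divol (2026) recently studied the spectra of fixed-bandwidth graph Laplacians on metric spaces, under coarse doubling and Poincaré conditions. We need neither condition.

Rates that depend on an individual design are known in other settings. For Lipschitz functions on an interval, Schmidt-Hieber and Zamolodtchikov (2022) obtain optimal local rates under a local doubling condition, following work of Gaïffas. Pathak et al. (2023) give a variational formula for minimax risks over ellipsoids under a given design law and a fixed quadratic loss. Singh et al. (2008), Niyogi (2013) and Azizyan et al. (2013) show that knowing the design can improve rates when it contains structure too fine for the sample to reveal. The proof of Theorem 3.4 uses this idea. Our contribution there is the exact exponent at which such structure starts to matter.

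Di Nezza et al. (2012, Section 9) give examples of how fractional Sobolev spaces misbehave on non-Lipschitz domains. Graphs with power-law weights are studied in homogenization (Flegel and Heida, 2019; Chen et al., 2023). Gerontogiannis and Mesland (2025) prove a Weyl law for the Gagliardo form on Ahlfors regular spaces.

Our proofs borrow several ideas from analysis. These are adaptive partitions (Birman and Solomyak, 1967), a critical radius in the spirit of Shen (1995), and the selection of doubling balls for a non-doubling measure (Tolsa, 2001). Lemma C.1 is a quantitative relative of a criterion for constancy in Brezis (2002). To our knowledge, the characterization of the risk at every design, the threshold $p=3$ and the rates in Theorem 3.7 are new.

## 2 Preliminaries and Methodology

### 2.1 The Laplacian matrix of the Gagliardo graph

Fix $p>0$. Let $w_{ij}=\rho(X_i,X_j)^{-p}$ for $i\ne j$ and $w_{ii}=0$, and define
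$$(L_nu)_i:=\frac2n\sum_{j=1}^n w_{ij}(u_i-u_j),\qquad u\in\mathbb R^n.$$
Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The matrix $L_n$ is symmetric, and
$$\langle L_nu,u\rangle_n=\frac1{n^2}\sum_{i,j}w_{ij}(u_i-u_j)^2.\tag{1}$$

### 2.2 Principal Component Regression via Gagliardo Eigenmaps

The PCR-GE algorithm has three steps.

1. From the covariates alone, compute an orthonormal eigenbasis $v_1,\dots,v_n$ of $L_n$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$.
2. Let $P_K$ be the orthogonal projection onto the span of $v_1,\dots,v_K$. Choose $\hat K\in\{1,\dots,n\}$ to minimize Mallows' criterion $\|Y-P_KY\|_n^2+2K/n$.
3. Return $\hat f:=P_{\hat K}Y$.

The algorithm uses only $p$, the pairwise distances and the responses.

### 2.3 Fractional Sobolev balls for a general design

**Definition 2.1.** For $M>0$, let $\mathcal F(G;M)$ be the set of $f\in L^2(G)$ with
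$$\mathcal E_G(f):=\iint\frac{(f(x)-f(y))^2}{\rho(x,y)^p}\,dG(x)\,dG(y)\le M^2 .$$

If $G$ is uniform on $\Omega\subset\mathbb R^d$ and $p=d+2s$, then $\mathcal E_G(f)=|\Omega|^{-2}|f|^2_{H^s(\Omega)}$, where $|\cdot|_{H^s(\Omega)}$ is the seminorm used by Shi et al. (2024). The two quantities are comparable whenever the density is bounded above and below on $\Omega$.

Let $B(z,r)$ denote the closed ball with center $z$ and radius $r>0$. Its *potential* is
$$U(z,r):=\int\frac{dG(y)}{(r+\rho(z,y))^p}\ \ge\ \frac{G(B(z,r))}{(2r)^p}.\tag{2}$$
Mass at every distance contributes to the potential. A large potential forces functions of small energy to be nearly constant on the ball.

**Definition 2.2.** The *covering functional* is
$$\Phi_n(G,M):=\inf\Big\{\frac{M^2}{\lambda}+\frac kn+G\Big(\mathcal X\setminus\bigcup_{l=1}^kB_l\Big)\Big\},$$
where the infimum runs over $\lambda>0$, $k\ge0$ and balls $B_1,\dots,B_k$ of potential at least $\lambda$.

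Always $1/n\le\Phi_n\le1$. In the next two examples, $p=d+2s$.

**Example 1: Regular designs.** Suppose $G(B(x,r))\ge cr^d$ for all $x$ in the support and all $r\le1$. This holds under the assumptions of Shi et al. (2024). A maximal $r$-separated subset of the support gives a cover by $O(r^{-d})$ balls of potential at least $c'r^{-2s}$. Optimizing over $r$ gives
$$\Phi_n(G,M)\lesssim M^2(M^2n)^{-\frac{2s}{2s+d}}+n^{-1}.$$

**Example 2: Arbitrary designs on the unit cube.** Cover the cube by $O(h^{-d})$ balls of radius $h$, and discard those of mass below $1/n$. By (2), $\Phi_n(G,1)\lesssim nh^p+h^{-d}/n$. Taking $h=n^{-1/(s+d)}$ gives
$$\Phi_n(G,1)\lesssim n^{-\frac{s}{s+d}}.$$

## 3 Theoretical Results

We identify a function with its vector of values at the sample points. For an estimator $\tilde f$, put
$$\mathcal R_n(\tilde f;G,M):=\sup_{f\in\mathcal F(G;M)}\mathbb E\|\tilde f-f\|_n^2,\qquad \mathcal R_n^*(G,M):=\inf_{\tilde f}\mathcal R_n(\tilde f;G,M).$$
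The expectation is over both the covariates and the noise. The estimators competing in $\mathcal R^*_n$ may depend on $G$ and $M$. The constants in $\lesssim$ and $\asymp$ never depend on $n$.

### 3.1 Assumptions

- **(A1)** The metric space $(\mathcal X,\rho)$ is separable.
- **(A2)** The design $G$ is a Borel probability measure without atoms.

These assumptions hold throughout. The second ensures that the weights are almost surely finite. The support may be unbounded, disconnected or infinite-dimensional.

### 3.2 Estimation error of the PCR-GE algorithm

**Theorem 3.1.** *For every $p>0$ there is a constant $C_p$, depending only on $p$, such that for all $(\mathcal X,\rho)$, $G$, $M>0$ and $n\ge1$,*
$$\mathcal R_n(\hat f;G,M)\le C_p\,\Phi_n(G,M).$$

**Remark 3.2.** With Example 1, this gives the rate of Shi et al. (2024) in expectation, without a bandwidth and without knowledge of $M$. The price is computational, since $L_n$ is a dense matrix.

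### 3.3 Lower bounds and minimax optimality

**Theorem 3.3.** *For every $0<p<3$ there is a constant $c_p>0$, depending only on $p$, such that for all $(\mathcal X,\rho)$, $G$, $M>0$ and $n\ge1$,*
$$\mathcal R_n^*(G,M)\ge c_p\,\Phi_n(G,M).$$
*Consequently, $\mathcal R_n(\hat f;G,M)\le (C_p/c_p)\,\mathcal R_n^*(G,M)$.*

**Theorem 3.4.** *Let $d\ge2$, $s>0$ and $p=d+2s\ge3$. There is $c=c(d,s)>0$ with the following property. For every large $n$, there is a finite family $\mathcal G_n$ of uniform distributions on open subsets of $(0,1)^d$ such that*
$$\max_{G\in\mathcal G_n}\mathcal R_n^*(G,1)\le\frac3n,\qquad\inf_{\tilde f}\max_{G\in\mathcal G_n}\mathcal R_n(\tilde f;G,1)\ge c\,n^{-\frac{s}{s+d}}.$$

**Remark 3.5.** Taking $d=2$ covers every $p\ge3$. Hence an estimator that is minimax up to a constant at every design exists if and only if $p<3$. The gap in Theorem 3.4 has the largest possible order. Estimating a constant already costs $1/n$, while Example 2 bounds the risk of PCR-GE by $Cn^{-s/(s+d)}$.

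**Remark 3.6.** The number 3 comes from line segments. A linear function on a segment has energy proportional to $\iint|u-v|^{2-p}\,du\,dv$, which is finite exactly when $p<3$. For $p\ge3$, a wire too thin to be sampled can force $f$ to take nearly the same value on distant clusters. Lemma B.2 shows that segments are the worst case: for $p<3$, every measure admits cutoff functions of controlled energy.

### 3.4 Minimax rates on irregular domains

Let $\beta\in[d-1,d]$ with $\beta>0$. Let $\mathcal U_\beta$ consist of the uniform distributions on open sets $\Omega\subset(0,1)^d$ such that $|\Omega|\ge1/2$ and, for every $r\in(0,1]$, the boundary $\partial\Omega$ can be covered by at most $C_\partial r^{-\beta}$ balls of radius $r$. Here $C_\partial$ is any fixed constant that is large enough in terms of $d$.

**Theorem 3.7.** *Let $d\ge1$, $0<s<1$ and $p=d+2s$. Then*
$$\sup_{G\in\mathcal U_\beta}\mathcal R_n^*(G,1)\asymp\sup_{G\in\mathcal U_\beta}\mathcal R_n(\hat f;G,1)\asymp n^{-\frac{2s}{2s+d}}+n^{-\frac{2s+d-\beta}{2s+d+\beta}}.$$
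*If the suprema are taken over all atomless $G$ on $[0,1]^d$, both are of order $n^{-\frac{s}{s+d}}$.*

**Remark 3.8.** The classical rate holds over $\mathcal U_\beta$ if and only if
$$\beta\le\beta^*:=\frac{d(d+2s)}{d+4s}.$$
With no condition on the boundary, the rate is the classical one for smoothness $s/2$. If $d\ge5$ and $s>d/(2d-4)$, then $\beta^*<d-1$, so even a $(d-1)$-dimensional boundary can slow the rate. The functions in our lower bounds are bounded by 1. The theorem therefore also holds for the unit ball of the full $H^s(\Omega)$ norm.

**Remark 3.9.** The in-sample loss is essential at this level of generality. Suppose a component of mass $1/(2n)$ lies at distance $1/4$ from the rest of $\Omega$. The two functions equal to $\pm c\sqrt n$ on it and to zero elsewhere have bounded energy. The sample misses the component with probability at least $1/2$. So the integrated risk does not tend to zero uniformly over domains.

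## 4 Comparison with $\epsilon$-Neighborhood Graphs

Let $L_{n,\epsilon}$ be the unnormalized Laplacian with weights $\mathbf 1\{|X_i-X_j|\le\epsilon\}$. Consider the estimators $\varphi(L_{n,\epsilon})Y$, where $\varphi$ is any real function. They include regularization by any power of $L_{n,\epsilon}$. They also include PCR-FLE whenever its output is unambiguous, that is, whenever $K$ does not split an eigenspace.

**Proposition 4.1.** *Let $d=1$, $0<s<1$ and $p=1+2s$. There are designs $G_n$ with densities on $\mathbb R$, radii $M_n$ and functions $f_n\in\mathcal F(G_n;M_n)$ such that, with probability tending to one,*
$$\inf_{\epsilon>0,\ \varphi}\|\varphi(L_{n,\epsilon})Y-f_n\|_n^2\ \gtrsim\ n^{\frac{p-1}{p(p+1)}}\ \mathcal R_n(\hat f;G_n,M_n).$$

The infimum allows $\epsilon$ and $\varphi$ to depend on the data and on $f_n$. Thus no tuning of this graph, and no fractional power of its Laplacian, can replace PCR-GE in Theorem 3.3.

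## 5 Discussion

For $p<3$, the minimax risk at each design is of order $\Phi_n(G,M)$, and PCR-GE attains it. Knowledge of the design, and hence any amount of unlabeled data, then improves the minimax risk by at most a constant factor. For $p\ge3$, it can improve the risk by a power of $n$. Three questions remain open.

- For $p\ge3$, which designs satisfy $\mathcal R_n^*\asymp\Phi_n$? The domains in Theorem 3.4 depend on $n$ and have very small volume.
- Is there a comparable theory for the integrated risk when $f$ is bounded?
- PCR-GE adapts to $G$ and $M$. Can one estimator also adapt to $p\in(0,3)$ at every design?

# Supplementary Material

Below, $c$ and $C$ denote positive constants whose values may change. In Appendices A and B they depend only on $p$. Afterwards they may also depend on $d$, $\beta$ and $C_\partial$.

## A Proof of Theorem 3.1

We use one published result and one eigenvalue estimate.

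**Lemma A.1** (Birgé and Massart, 2001, Theorem 2). *Let $Y\sim N(f,I_n)$. For $1\le K\le n$, let $P_K$ be a fixed orthogonal projection of rank $K$, and let $\hat K$ minimize $\|Y-P_KY\|_n^2+2K/n$. Then, for an absolute constant $C$,*
$$\mathbb E\|P_{\hat K}Y-f\|_n^2\le C\min_{1\le K\le n}\big\{\|f-P_Kf\|_n^2+K/n\big\}.$$

This is their theorem with constant weights $L=1/50$, for which $(1+\sqrt{2L})^2<2$ and $\sum_Ke^{-LK}<\infty$.

**Lemma A.2.** *Let the balls $B_l=B(z_l,r_l)$, $1\le l\le k$, have potential at least $\lambda$. Let $K_\lambda$ be the number of eigenvalues of $L_n$ below $\lambda/2$. Then*
$$\mathbb EK_\lambda\le(1+2^{p+1})k+nG\Big(\mathcal X\setminus\bigcup_lB_l\Big).$$

*Proof.* Put
$$S_l=\sum_{j=1}^n\Big(\frac{r_l}{r_l+\rho(z_l,X_j)}\Big)^p,\qquad\tau_l=\mathbb ES_l\ge nr_l^p\lambda.$$
Call $l$ *good* if $S_l\ge\tau_l/2$, and *bad* otherwise. The summands are independent and lie in $[0,1]$. By Chernoff's bound, $l$ is bad with probability at most $e^{-\tau_l/8}$.

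Each sample point in $B_l$ contributes at least $2^{-p}$ to $S_l$. So a bad ball contains at most $2^{p-1}\tau_l$ sample points. The expected number of sample points in bad balls is therefore at most
$$\sum_l2^{p-1}\tau_le^{-\tau_l/8}\le2^{p+1}k.$$

Assign each sample point that lies in a good ball to one such ball. This gives disjoint index sets $I_l$, for good $l$. Let $T\subset\mathbb R^n$ be spanned by the vectors $\mathbf 1_{I_l}$ and the coordinate vectors of the unassigned points. Then $\mathbb E\dim T$ satisfies the bound in the lemma.

Let $u\perp T$. Then $u$ vanishes off the sets $I_l$ and sums to zero on each of them. Hence $\sum_{i\in I_l}(u_i-u_j)^2\ge\sum_{i\in I_l}u_i^2$ for every $j\in\{1,\dots,n\}$. Also $\rho(X_i,X_j)\le r_l+\rho(z_l,X_j)$ for $i\in I_l$. By (1),
$$\langle L_nu,u\rangle_n\ge\frac1{n^2}\sum_{l\text{ good}}r_l^{-p}S_l\sum_{i\in I_l}u_i^2\ge\frac\lambda2\|u\|_n^2.$$
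The min–max principle gives $K_\lambda\le\dim T$. ∎

*Proof of Theorem 3.1.* Fix $\lambda$ and balls as in Definition 2.2. Since $\lambda_1=0$, we have $K_\lambda\ge1$. By the definition of $K_\lambda$,
$$\|f-P_{K_\lambda}f\|_n^2\le\frac2\lambda\langle L_nf,f\rangle_n.$$
By (1), $\mathbb E\langle L_nf,f\rangle_n=\frac{n-1}n\mathcal E_G(f)\le M^2$. Apply Lemma A.1 conditionally on the covariates, with $K=K_\lambda$, and take expectations:
$$\mathbb E\|\hat f-f\|_n^2\le C\Big(\frac{2M^2}\lambda+\frac{\mathbb EK_\lambda}n\Big).$$
Now use Lemma A.2 and take the infimum over $\lambda$ and the balls. ∎

## B Proof of Theorem 3.3

We need three lemmas. The first is an in-sample version of the hypercube argument in Györfi et al. (2002, Theorem 3.2). Let $Q(x)=\mathbb P(N(0,1)>x)$.

**Lemma B.1.** *Let $\psi_j:\mathcal X\to[0,1]$ be countably many measurable functions such that the sets $\{\psi_j>0\}$ are disjoint. Suppose $\psi_j=1$ on a set $A_j$, and $0<G(\psi_j>0)\le\kappa G(A_j)$.*

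*(a) Suppose the family is finite, $0<a_j\le1$ and $na_j^2G(A_j)\le1$. Let $f_\sigma=\sum_j\sigma_ja_j\psi_j$, with independent uniform signs $\sigma_j$. Then every estimator satisfies*
$$\mathbb E_\sigma\mathbb E\|\tilde f-f_\sigma\|_n^2\ge Q(\sqrt{1+\kappa})\sum_ja_j^2G(A_j).$$

*(b) If $\mathcal E_G(\psi_j)\le\Lambda G(A_j)$ for all $j$, then*
$$\mathcal R_n^*(G,M)\ge Q(\sqrt{1+\kappa})\,\min\Big\{\frac{M^2}{2\Lambda},\,W\Big\},\qquad W:=\sum_j\min\Big\{G(A_j),\frac1n\Big\}.$$

*Proof.* (a) If $X_i\in A_j$ and $\tilde f_i$ does not have sign $\sigma_j$, the squared error at $X_i$ is at least $a_j^2$. Given the covariates and the other signs, deciding $\sigma_j$ is a test between two Gaussian shifts. Its Bayes error is $Q(\sqrt{H_j})$, where $H_j=a_j^2\sum_{l=1}^n\psi_j(X_l)^2$. We have
$$\mathbb E[H_j\mid X_i\in A_j]\le a_j^2+na_j^2\kappa G(A_j)\le1+\kappa.$$
The function $x\mapsto Q(\sqrt x)$ is convex and decreasing. By Jensen's inequality, the event $X_i\in A_j$ contributes at least $a_j^2G(A_j)Q(\sqrt{1+\kappa})$ to the expected squared error at $X_i$. Sum over $j$ and average over $i$.

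(b) By passing to the limit, we may assume the family is finite and nonempty. Let $\tau=\min\{1,M^2/(2\Lambda W)\}$, and define $a_j$ by $a_j^2G(A_j)=\tau\min\{G(A_j),1/n\}$. For any $x$ and $y$, at most two of the differences $\psi_j(x)-\psi_j(y)$ are nonzero. Hence
$$\mathcal E_G(f_\sigma)\le2\sum_ja_j^2\mathcal E_G(\psi_j)\le2\Lambda\tau W\le M^2,$$
and (a) gives the claim. ∎

The next lemma is the only place where $p<3$ is used. The cutoff it constructs varies only where the measure is thin at every scale.

**Lemma B.2.** *Let $0<p<3$. Let $\nu$ be a measure on $\mathbb R$ with total mass $m\in(0,\infty)$, and let $a\in\mathbb R$, $\ell>0$. There is a continuous $\phi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,a]$ and to $0$ on $[a+\ell,\infty)$, such that*
$$\iint_{u\ne v}\frac{(\phi(u)-\phi(v))^2}{|u-v|^p}\,d\nu(u)\,d\nu(v)\le Cm^2\ell^{-p}.$$

*Proof.* By translation and scaling, take $a=0$ and $m=\ell=1$. Let $E$ be the set of $w\in(0,1)$ such that $\nu(J)\le4|J|$ for every open interval $J\ni w$.

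A compact subset of $(0,1)\setminus E$ is covered by finitely many intervals with $|J|<\nu(J)/4$. In a minimal subcover, no point lies in more than two intervals, so their total length is at most $1/2$. Hence $|E|\ge1/2$.

Set $\phi(u)=|E\cap(u,\infty)|/|E|$. For $u<v$,
$$(\phi(u)-\phi(v))^2\le4(v-u)\,|E\cap(u,v)|.$$
By Fubini's theorem, the pairs with $2^{-k-1}\le v-u<2^{-k}$ contribute at most
$$4\cdot2^{-k}\,2^{(k+1)p}\int_E\nu\big((w-2^{-k},w+2^{-k})\big)^2\,dw\le2^{p+8}\,2^{-k(3-p)}.$$
These bounds are summable over $k\ge0$. The pairs with $|u-v|\ge1$ contribute at most 1. ∎

**Lemma B.3.** *Let $\lambda>0$, $\theta=10^{-p}/2$ and $C_0=2^p(1+2\cdot10^p)$. Put*
$$Z=\Big\{x:\int\rho(x,y)^{-p}\,dG(y)\le C_0\lambda\Big\}.$$
*For each $x\notin Z$ there is a radius $t=t(x)\in(0,\lambda^{-1/p}]$ with*
$$\lambda\le U(x,t)\le C_0\lambda,\qquad G(B(x,t/10))\ge\theta\,G(B(x,t)).$$

*Proof.* The function $r\mapsto U(x,r)$ is continuous, decreasing and at most $r^{-p}$. Its limit at $0$ exceeds $C_0\lambda$. So $U(x,r_0)=\lambda$ for some $r_0\in(0,\lambda^{-1/p}]$.

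Let $r_k=10^{-k}r_0$ and $V_k=G(B(x,r_k))$. Suppose $V_{j+1}<\theta V_j$ for all $j<k$. By (2),
$$V_jr_j^{-p}\le2^{-j}V_0r_0^{-p}\le2^{p-j}\lambda\qquad(0\le j\le k).$$
Split $\mathcal X$ into the complement of $B(x,r_0)$, the annuli between successive radii, and $B(x,r_k)$. This gives
$$U(x,r_k)\le2^pU(x,r_0)+10^p\sum_{j=0}^kV_jr_j^{-p}\le C_0\lambda.$$
Since $x\notin Z$, this cannot hold for all $k$. So there is a first $k$ with $V_{k+1}\ge\theta V_k$, and $t=r_k$ has the required properties. ∎

*Proof of Theorem 3.3.* Write $\Phi=\Phi_n(G,M)$, and apply Lemma B.3 with $\lambda=2M^2/\Phi$. We prove one lower bound on the complement of $Z$ and one on $Z$.

*Step 1: the complement of $Z$.* Consider the balls $B(x,t(x)/5)$ for $x\in\operatorname{supp}G\setminus Z$. In any metric space, a family of balls with bounded radii has a disjoint subfamily whose fivefold dilates cover its union (Heinonen, 2001, Theorem 1.2). We obtain points $x_j$ and radii $t_j=t(x_j)$ such that the balls $B(x_j,t_j/5)$ are disjoint, and the balls $B_j=B(x_j,t_j)$ cover $\operatorname{supp}G\setminus Z$. The family is countable, since the disjoint balls have positive mass. Let $A_j=B(x_j,t_j/10)$, so that $G(A_j)\ge\theta G(B_j)$.

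Let $\nu_j$ be the image of $G|_{B_j}$ under $\rho(x_j,\cdot)$. Take $\phi_j$ from Lemma B.2 with $a=\ell=t_j/10$, and set $\psi_j=\phi_j(\rho(x_j,\cdot))$. Then $\psi_j=1$ on $A_j$, and $\psi_j=0$ outside $B(x_j,t_j/5)$.

Since $\rho(x,y)\ge|\rho(x_j,x)-\rho(x_j,y)|$, pairs in $B_j\times B_j$ contribute at most $CG(B_j)^2t_j^{-p}$ to $\mathcal E_G(\psi_j)$. If $\psi_j(x)>0$ and $y\notin B_j$, then $\rho(x,y)\ge\frac25(t_j+\rho(x_j,y))$. Using (2) and Lemma B.3, we get
$$\mathcal E_G(\psi_j)\le CG(B_j)^2t_j^{-p}+2(5/2)^p\,G(B_j)\,U(x_j,t_j)\le C\lambda\,G(A_j).$$
Lemma B.1(b), with $\kappa=1/\theta$, now gives
$$\mathcal R_n^*(G,M)\ge c\min\{M^2/\lambda,\,W_1\},\qquad W_1:=\sum_j\min\{G(B_j),1/n\}.\tag{3}$$

*Step 2: the set $Z$.* Suppose $G(Z)>0$. By (A1) and (A2), we can partition $Z$ into finitely many sets $A$ with $0<G(A)\le1/n$. Each satisfies $\mathcal E_G(\mathbf 1_A)\le2C_0\lambda G(A)$, by the definition of $Z$. Lemma B.1(b) gives
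$$\mathcal R_n^*(G,M)\ge c\min\{M^2/\lambda,\,G(Z)\}.\tag{4}$$
This also holds trivially when $G(Z)=0$.

*Step 3: comparison with $\Phi$.* Since $\sum_jG(B_j)\le1/\theta$, only finitely many $B_j$ have mass at least $1/n$. Use these balls in Definition 2.2. The support of $G$ has full measure by (A1), so
$$\Phi\le M^2/\lambda+W_1+G(Z).$$
As $M^2/\lambda=\Phi/2$, either $W_1\ge\Phi/4$ or $G(Z)\ge\Phi/4$. The theorem follows from (3) or (4). ∎

## C Proof of Theorem 3.4

The next lemma shows that, for $p\ge3$, functions of bounded energy are nearly constant on a thin connected set.

**Lemma C.1.** *Let $p\ge3$ and $0<r<1$, and let $\Gamma\subset\mathbb R^d$ be compact and connected. Let $\mu$ be a measure of mass at most $1$, concentrated within distance $r$ of $\Gamma$. Suppose $\mu(B(z,t))\ge bt$ for all $z\in\Gamma$ and $t\in[r,1]$, where $b>0$. Then every $f\in L^2(\mu)$ satisfies*
$$\mathcal E_\mu(f)\ge c\,b^3\log(1/r)\,\inf_{a\in\mathbb R}\int(f-a)^2\,d\mu.$$

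*Proof.* Write $F(x,y)=(f(x)-f(y))^2$. Fix $t\in[r,1]$, and let $I_t=\iint_{\|x-y\|\le6t}F\,d\mu\,d\mu$.

Take a maximal $t$-separated set $\{y_i\}\subset\Gamma$. The balls $B_i=B(y_i,2t)$ cover the support of $\mu$, have bounded overlap, and have mass at least $bt$. So there are at most $C/(bt)$ of them. Join $i$ and $j$ when $\|y_i-y_j\|\le2t$. This graph is connected because $\Gamma$ is connected.

Let $m_i$ be the $\mu$-average of $f$ on $B_i$. By Jensen's inequality,
$$\int_{B_i}(f-m_i)^2d\mu\le\frac1{bt}\iint_{B_i\times B_i}F\,d\mu\,d\mu,\qquad(m_i-m_j)^2\le\frac1{(bt)^2}\iint_{B_i\times B_j}F\,d\mu\,d\mu.$$
Cauchy–Schwarz along a simple path, together with bounded overlap, gives $(m_i-m_1)^2\le C(bt)^{-3}I_t$ for every $i$. Since $bt\le1$ and $\sum_i\mu(B_i)\le C$, it follows that
$$\inf_a\int(f-a)^2d\mu\le C(bt)^{-3}I_t.$$
Multiply by $b^3$, use $t^{-3}\le t^{-p}$, and sum over the values $t=2^{-k}\in[r,1]$. There are at least $\log_2(1/r)$ such values, and $\sum_tt^{-p}I_t\le C\mathcal E_\mu(f)$. ∎

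*Proof of Theorem 3.4.* We build many small clusters and attach each, by a thin wire, to one of two networks. After a translation, we may work in the open ball of radius $1/2$ about the origin.

*Step 1: the designs.* Let $N=\lceil n^{d/(s+d)}\rceil$, so that $N\le n/2$ for large $n$. Choose $h$-separated points $z_1,\dots,z_N\in B(0,1/8)$ with $h\asymp N^{-1/d}$. Choose a unit vector $e$ parallel to none of the differences $z_i-z_j$, $i\neq j$. Let $\pi$ be the orthogonal projection onto $e^\perp$, and put $z_0=e/3$.

For $\sigma\in\{-1,1\}^N$, define two unions of segments:
$$\Gamma^\sigma_\pm=[\pm e/4,\pm e/3]\ \cup\bigcup_{j:\,\sigma_j=\pm1}\Big([z_j,\ \pi z_j\pm e/4]\cup[\pi z_j\pm e/4,\ \pm e/4]\Big).$$
They are compact, connected and contained in $B(0,1/3)$. They are disjoint because the points $\pi z_1,\dots,\pi z_N$ are distinct. Put
$$\Delta=\min_\sigma\operatorname{dist}(\Gamma^\sigma_+,\Gamma^\sigma_-)>0,\qquad\omega=\min\{1/(4n),\Delta^p\}.$$

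From now on $n$ is fixed, and $r>0$ is a small parameter. Let $\mathcal T_\sigma$ be the open $r$-neighborhood of $\Gamma_+^\sigma\cup\Gamma_-^\sigma$. Then $|\mathcal T_\sigma|\le C_nr^{d-1}$, where $C_n$ does not depend on $r$ or $\sigma$. Set $V=C_nr^{d-1}/\omega$.

Let $O_j$ be the open ball centered at $z_j$, with volume $V/n$ for $j\ge1$ and volume $V(1-N/n)$ for $j=0$. Let $G_\sigma$ be uniform on $\Omega_\sigma=\mathcal T_\sigma\cup\bigcup_{j=0}^NO_j$, and let $\mathcal G_n=\{G_\sigma\}$. Then $V\le|\Omega_\sigma|\le2V$, and
$$G_\sigma\Big(\Omega_\sigma\setminus\bigcup_jO_j\Big)\le\omega,\qquad G_\sigma(O_j)\le\frac1n\quad(j\ge1).\tag{5}$$

Since $d\ge2$, the radii of the balls tend to zero with $r$. For small $r$, the distance between any two balls is therefore at least half the distance between their centers. Also, $\Omega_\sigma$ splits into two parts $\Omega_\sigma^\pm$ at distance at least $\Delta/2$ from each other. Each $\Omega^\pm_\sigma$ lies within a distance $r'\ge2r$ of $\Gamma_\pm^\sigma$, where $r'\to0$ as $r\to0$.

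*Step 2: known design.* Let $z\in\Gamma^\sigma_\pm$ and $t\in[r',1]$. The set $B(z,t)\cap\Omega_\sigma^\pm$ contains a cylinder of radius $r$ and length $c_nt$, where $c_n>0$ does not depend on $r$. Since $|\Omega_\sigma|\le2V$, its mass is at least $bt$, where $b>0$ does not depend on $r$.

Estimate $f$ by averaging the responses separately on $\Omega_\sigma^+$ and $\Omega_\sigma^-$. By Lemma C.1, the risk at any $f\in\mathcal F(G_\sigma;1)$ is at most
$$\frac2n+\sum_\pm\inf_a\int_{\Omega_\sigma^\pm}(f-a)^2\,dG_\sigma\le\frac2n+\frac{C}{b^3\log(1/r')}.$$
Fix $r$ so small that this is at most $3/n$ for every $\sigma$.

*Step 3: unknown design.* Let $f_\sigma=\pm a$ on $\Omega_\sigma^\pm$. The points $z_1,\dots,z_N$ are $h$-separated and $p>d$, so $\sum_{1\le j\le N,\,j\ne i}\|z_i-z_j\|^{-p}\le Ch^{-p}$ for each $i\ge1$. By (5),
$$\mathcal E_{G_\sigma}(f_\sigma)\le Ca^2\Big(\omega\Delta^{-p}+1+\frac{Nh^{-p}}{n^2}\Big)\le Ca^2.$$
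The three terms bound, in order, pairs with a point outside all the balls, pairs between $O_0$ and another ball, and the remaining pairs. The last inequality uses $Nh^{-p}\asymp N^{2(s+d)/d}\asymp n^2$. Choose $a=a(d,s)\in(0,1]$ so that $f_\sigma\in\mathcal F(G_\sigma;1)$ for all $\sigma$.

Let $G_0$ be uniform on $\bigcup_jO_j$. It does not depend on $\sigma$. By (5),
$$G_\sigma^{\otimes n}\ge(1-\omega)^nG_0^{\otimes n}\ge\tfrac34G_0^{\otimes n}.$$
So the risk of any estimator at $(G_\sigma,f_\sigma)$ is at least $3/4$ of its risk at $(G_0,f_\sigma)$.

Under $G_0$ we have $f_\sigma=a\mathbf 1_{O_0}+\sum_{j\ge1}\sigma_ja\mathbf 1_{O_j}$. The first term is known and can be subtracted. Since $G_0(O_j)=1/n$ for $j\ge1$, Lemma B.1(a) gives
$$\max_\sigma\mathcal R_n(\tilde f;G_\sigma,1)\ge\tfrac34Q(\sqrt2)\,a^2\,\frac Nn\ge c\,n^{-\frac s{s+d}}.\qquad∎$$

## D Proof of Theorem 3.7

Take $\mathcal X=\mathbb R^d$. Put $\ell=n^{-1/p}$ and $h=n^{-2/(p+\beta)}$. Then $h\le\ell\le1$, and
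$$\ell^{2s}=\frac{\ell^{-d}}n=n^{-\frac{2s}{p}},\qquad nh^p=\frac{h^{-\beta}}n=n^{-\frac{p-\beta}{p+\beta}}.\tag{6}$$

*Upper bound.* Let $G\in\mathcal U_\beta$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. The density is at least 1 on $\Omega$. By (2), a ball of radius $r\le\ell$ contained in $\Omega$ has potential at least $c\ell^{-2s}$. We cover $\Omega$ in three parts.

- Cover $\{x\in\Omega:\delta(x)>\ell\}$ by $O(\ell^{-d})$ balls of radius $\ell$ centered in this set. These balls lie in $\Omega$.
- For each $r=2^jh\le\ell$ with $j\ge0$, the layer $\{x\in\Omega:r<\delta(x)\le2r\}$ is contained in $O(r^{-\beta})$ balls of radius $3r$. So it is covered by $O(r^{-\beta})$ balls of radius $r$ centered in the layer, and these lie in $\Omega$. Since $\beta>0$, all layers together use $O(h^{-\beta})$ balls.
- Cover $\{\delta\le h\}$ by $O(h^{-\beta})$ balls of radius $2h$. Discard those of mass below $1/n$, which loses mass $O(h^{-\beta}/n)$. By (2), the others have potential at least $c/(nh^p)$.

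Hence
$$\Phi_n(G,1)\lesssim\ell^{2s}+nh^p+\frac{\ell^{-d}+h^{-\beta}}n.$$
Theorem 3.1 and (6) give the upper bound.

*Lower bound, first term.* Take $\Omega=(0,1)^d$, and divide it into $\lceil1/\ell\rceil^d$ equal cubes. In each cube, place a rescaled copy $\psi_j$ of a fixed Lipschitz bump that equals 1 on the concentric cube of half the side. Since $s<1$, the bump has finite $H^s(\mathbb R^d)$ seminorm, and scaling gives $\mathcal E_G(\psi_j)\le C\ell^{d-2s}$. Lemma B.1(b) gives
$$\mathcal R_n^*(G,1)\gtrsim\min\{\ell^{2s},\ell^{-d}/n\}=n^{-2s/p}.$$

*Lower bound, second term.* We may assume that $n$ is large. We may also assume $\beta\ge\beta^*$, since otherwise the first term dominates. As $\beta^*\ge d-2s$, we then have $h\ge n^{-1/d}$.

Let $m=\lfloor h^{-\beta/d}/4\rfloor$, so that $mh\le1/4$. Inside $[3/4,1]^d$, take a cube of side $mh$ and divide it into $m^d\asymp h^{-\beta}$ cells of side $h$. At the center of each cell, place an open cube $A_j$ of side $n^{-1/d}/2$. Let $G$ be uniform on
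$$\Omega=\big((0,\tfrac12)\times(0,1)^{d-1}\big)\cup\bigcup_jA_j.$$

We check that $G\in\mathcal U_\beta$. For $r\le h$, the boundaries of the $A_j$ are covered by $Cm^d(h/r)^{d-1}\le Cr^{-\beta}$ balls of radius $r$, because $\beta\ge d-1$. For $h<r\le1$, they are covered by $C(1+m^d(h/r)^d)\le Cr^{-\beta}$ such balls, because $\beta\le d$. The boundary of the large box needs $Cr^{1-d}\le Cr^{-\beta}$ balls. These constants depend only on $d$.

We have $G(A_j)\asymp1/n$. Since $p>d$, summing over the other cells gives, for $x\in A_j$,
$$\int_{\Omega\setminus A_j}\|x-y\|^{-p}\,dG(y)\le C\Big(1+\frac1{nh^p}\Big)\le\frac{C}{nh^p}.$$
Apply Lemma B.1(b) with $\psi_j=\mathbf 1_{A_j}$. By (6),
$$\mathcal R_n^*(G,1)\gtrsim\min\{nh^p,h^{-\beta}/n\}=n^{-\frac{p-\beta}{p+\beta}}.$$

For the statement about all designs, the upper bound follows from Example 2 and Theorem 3.1. The lower bound is the case $\beta=d$. ∎

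## E Proof of Proposition 4.1

*The design.* Let $m=\lceil n^{1/(p+1)}\rceil$ and $\delta=m^{-p}$, so that $\delta\asymp m/n$. With $(b_1,b_2,b_3)=(10,30,70)$, define
$$J_0=\bigcup_{j=0}^{m-1}\Big[\frac jm,\frac{j+1/2}m\Big],\qquad J_i=\Big[b_i,\,b_i+\frac1{2m}\Big]\quad(i=1,2,3).$$
Let $G_n$ spread mass $1-3\delta$ uniformly on $J_0$, and mass $\delta$ uniformly on each other $J_i$. Let $f_n=1$ on $J_0$, and $f_n(x)=2m(x-b_i)$ on $J_i$ for $i\ge1$.

For $i\ge1$, pairs within $J_i$ contribute
$$\delta^2(2m)^p\iint_{[0,1]^2}|u-v|^{2-p}\,du\,dv\le C\delta$$
to the energy. Pairs in different pieces contribute at most $C\delta$. So we may take $M_n^2=C\delta$.

*Risk of PCR-GE.* Let $k=\lceil m^{1/p}\rceil\le m$. Cover $[0,1]$ by $k$ balls of radius $1/k$, each of mass at least $c/k$. Cover each $J_i$, $i\ge1$, by $k$ balls of radius $1/(mk)$, each of mass at least $\delta/k$. By (2), all these balls have potential at least $ck^{p-1}$. Theorem 3.1 gives
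$$\mathcal R_n(\hat f;G_n,M_n)\lesssim\delta k^{1-p}+k/n\lesssim m^{1/p}/n.\tag{7}$$

*Eigenspaces of the $\epsilon$-graph.* Let $T_0\subset\mathbb R^n$ be spanned by the indicator vectors of the $m$ intervals of $J_0$. For $i\ge1$, let $T_i$ consist of the vectors that are supported on the sample points in $J_i$ and sum to zero. We claim that, for every $\epsilon$, one of these four spaces lies in an eigenspace of $L_{n,\epsilon}$.

If $\epsilon<1/(2m)$, no edge leaves any interval of $J_0$, so $T_0$ lies in the kernel.

Now let $\epsilon\ge1/(2m)$. The distances between points of two different pieces lie in $[a-1,a+1]$, where $a=10,20,30,40,60,70$ for the six pairs of pieces. At most one of these intervals contains $\epsilon$. So some $J_i$ with $i\ge1$ is joined either completely or not at all to each other piece. Its sample points also form a clique. Hence $L_{n,\epsilon}$ acts on $T_i$ as a scalar, which proves the claim.

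*Error of spectral filters.* Let $\mu_i$ and $\xi_i$ be the orthogonal projections of $f_n$ and of the noise onto $T_i$. Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $\mu_i$, and let $\|\cdot\|$ be the unscaled Euclidean norm. By the claim,
$$n\inf_{\epsilon,\varphi}\|\varphi(L_{n,\epsilon})Y-f_n\|_n^2\ge\min_{0\le i\le3}\ \min_{t\in\mathbb R}\|t(\mu_i+\xi_i)-\mu_i\|^2=\min_{0\le i\le3}\frac{\|\mu_i\|^2\|\xi_i^\perp\|^2}{\|\mu_i+\xi_i\|^2}.\tag{8}$$

Each interval of $J_0$ has expected count of order $m^p$, and each other $J_i$ has expected count of order $m$. On each $J_i$ with $i\ge1$, the sampled values of $f_n$ are uniform on $[0,1]$. Binomial tail bounds and the law of large numbers show that, with probability tending to one, $\dim T_i\asymp m$ and $\|\mu_i\|^2\gtrsim m$ for all four spaces.

Given the covariates, $\|\xi_i\|^2$ and $\|\xi_i^\perp\|^2$ are chi-squared with $\dim T_i$ and $\dim T_i-1$ degrees of freedom. Both are therefore of order $m$ with probability tending to one. Since $\|\mu_i+\xi_i\|^2\le2\|\mu_i\|^2+2\|\xi_i\|^2$, the right side of (8) is then at least $cm$. Comparing with (7) gives the factor $m^{1-1/p}\asymp n^{\frac{p-1}{p(p+1)}}$. ∎
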